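\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\slope}{slope}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{An $O(\log N\log K)$ Time Sequential Calibration Algorithm and Superlogarithmic Lower Bounds for Quantized Isotonic L2 Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
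We consider the cost of keeping a quantized isotonic L2 calibrator optimal while weighted samples arrive out of order. For $N$ samples and $K$ levels, the known bounds per sample are $O(K\log N)$ and $O(\log^2N)$. We give a deterministic linear space algorithm that inserts or deletes a sample in $O(\log N\log K)$ worst-case time and evaluates the mapping in $O(\log K)$ time. We then prove two cell-probe lower bounds for deterministic worst-case insertions. When the memory locations available for writing do not depend on the targets, our bound is optimal within a factor $O((\log\log N)^2)$ for all $K$ above a polylogarithmic threshold. Without this restriction, $\Omega(\sqrt{\log N}\log K/(\log\log N)^{3/2})$ time is needed for large $K$. In particular, exact isotonic regression cannot be maintained in deterministic logarithmic worst-case time.
\end{abstract}

\section{Introduction}

A learning model often ranks its inputs well even though the scores it reports are inaccurate as estimates. Calibration repairs this by passing the scores through a mapping fitted to observed targets. The mapping can be taken from a parametric family such as the sigmoids \cite{platt}, which is economical but fixes its shape in advance. It can also be built from bins \cite{ze01}, which is flexible but requires the bins to be chosen.

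Isotonic regression asks only that the mapping be monotone \cite{ze02}. Under the square loss, its solution consists of the slopes of the lower convex hull of the cumulative sum diagram \cite{rwd}, and it is found in linear time on sorted samples by pooling adjacent violators \cite{ayer}. Sequential use is harder. A sample with an intermediate score translates a whole suffix of the diagram, which can undo many earlier poolings.

Gokcesu and Gokcesu \cite{gg} restrict the outputs to a quantization set and merge partial solutions along a tree. Their main theorem gives $O(K\log N)$ time per sample, where $K$ bounds the number of groups in the partial solutions. A second approach comes from the dynamic convex hull of Overmars and van Leeuwen \cite{ovl}. Tatti \cite{tatti} adapts it to suffix translations and maintains the hull of a ROC curve in $O(\log^2N)$ time; the same method applies to the cumulative sum diagram. He remarks that adapting the logarithmic structure of Brodal and Jacob \cite{bj} may be infeasible. Recently, Xin \cite{xin} maintained the hull at integer slopes, over fixed abscissas, under piecewise affine updates. An update with one breakpoint takes $O(\log^2N)$ time in general and $O(D\log N)$ time when its slopes span $D$ units. That work also proves an $\Omega(\log N)$ lower bound for queries with numerical answers.

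We reduce the time per sample to $O(\log N\log K)$ for arbitrary weights, targets and quantization sets. This is never worse than $\min\{K\log N,\log^2N\}$ and is asymptotically smaller whenever $\omega(1)\le K\le N^{o(1)}$. The algorithm applies the scheme of \cite{ovl}, with relative coordinates as in \cite{tatti}, to the quantized groups of \cite{gg}.

Most of our work goes into showing that the cost really grows as a product. For algorithms whose write locations do not depend on the targets, which include all purely functional data structures, we prove that $\Omega(\log N\log K/(\log\log N)^2)$ time is necessary. For unrestricted algorithms we prove $\Omega(\sqrt{\log N}\log K/(\log\log N)^{3/2})$, which is $\Omega((\log N/\log\log N)^{3/2})$ for exact regression. Both bounds hold even if an evaluation only has to compare the calibrated value with a threshold. To our knowledge, they are the first superlogarithmic lower bounds for maintaining an isotonic mapping.

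The lower bounds use the epochs of Fredman and Saks \cite{fs}, random marks as in the marked ancestor problem \cite{ahr}, a digit reversal order as in \cite{pd}, and the joint encoding of parallel queries \cite{pat}. Superlogarithmic cell-probe bounds were first obtained for long answers \cite{larsen} and later for one-bit answers \cite{lwy,ly}, where nearly log-squared bounds are now known for several problems \cite{ko1,ko2,parity}. We know of no reduction from those problems to ours. Our hard instances expose their difficulty only through a long run of insertions, and we analyze such runs directly.

Section \ref{sec:prob} fixes the problem and the notation. Section \ref{sec:union} shows how two quantized solutions determine the solution of their union. Section \ref{sec:alg} presents the algorithm (Theorem \ref{thm:upper}). Section \ref{sec:hard} constructs the hard sample sequences, and Section \ref{sec:lower} derives the lower bounds (Theorems \ref{thm:obl} and \ref{thm:gen}).

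\section{Problem Definition}\label{sec:prob}

Sample $n$ has a score $x_n\in\Re$, a target $y_n\in\Re$ and a weight $\alpha_n>0$. The quantization set $\Q\subseteq\Re$ is closed and nonempty; $\Q=\Re$ gives exact regression. Let $\pi(y)$ be the point of $\Q$ nearest to $y$, with ties rounded down. The function $\pi$ is nondecreasing.

\begin{definition}
A mapping is optimal if it minimizes
\begin{align*}
\sum_{n=1}^N\alpha_n(y_n-C(x_n))^2
\end{align*}
over the nondecreasing $C:\Re\to\Q$. A sequential calibrator supports the insertion of a sample with any score, and the evaluation of a currently optimal mapping at a given score.
\end{definition}

The \emph{diagram} of the samples consists of $(X_0,Y_0)=(0,0)$ and one point for each distinct score. The point $(X_j,Y_j)$ is the sum of $(\alpha_n,\alpha_ny_n)$ over the samples with the $j$ smallest distinct scores. The exact isotonic fit $\hat y$ at the $j$th score is the slope of the lower convex hull of the diagram over $[X_{j-1},X_j]$ \cite[Theorem 1.2.1]{rwd}. The first claim below is from \cite{gg}. We include a proof because we also need the second.

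\begin{proposition}\label{prop:round}
The values $\pi(\hat y_n)$ are optimal. Moreover, every optimal mapping sends $x_n$ to a point of $\Q$ nearest to $\hat y_n$.
\begin{proof}
The fit $\hat y$ is the projection of $y$ onto the convex cone of monotone vectors. Hence every monotone $z$ satisfies
\begin{align*}
\sum_n\alpha_n(y_n-z_n)^2\ge\sum_n\alpha_n(y_n-\hat y_n)^2+\sum_n\alpha_n(\hat y_n-z_n)^2.
\end{align*}
The weighted residuals sum to zero over each hull edge, so equality holds for $z_n=\pi(\hat y_n)$. This choice also minimizes every term of the last sum over $\Q$.
\end{proof}
\end{proposition}

For the algorithm, arithmetic operations and calls to $\pi$ take unit time, as in \cite{gg}. All logarithms are binary.

\section{From Two Quantized Mappings to the Mapping of Their Union}\label{sec:union}

A \emph{group} of a sample set is a maximal run of consecutive scores with the same value $\pi(\hat y)$. Its \emph{boundaries} are the diagram points at its two ends. Group $i$ has a total weight $\tilde\alpha_i$ and a weighted mean target $\tilde y_i$. This mean is an average of the hull slopes in the group, so the value of the group is $\pi(\tilde y_i)$. A group may span many hull edges, and we first show that forgetting them is harmless.

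\subsection{Sufficiency of the Group Boundaries}

Let $\cV$ be a finite set of points with distinct abscissas. A point $v\in\cV$ other than the two ends is a \emph{break} of $\cV$ if
\begin{align*}
\pi(\slope(u,v))<\pi(\slope(v,u'))
\end{align*}
for all $u\in\cV$ to its left and all $u'\in\cV$ to its right. Equivalently, $v$ is a vertex of the lower hull whose two edges have differently rounded slopes. Thus the breaks of a diagram are its inner group boundaries.

\begin{lemma}\label{lem:break}
Split a sample set by score into a left and a right part. Let $\cV$ consist of the group boundaries of the two parts, viewed as points of the whole diagram. Then $\cV$ and the whole diagram have the same breaks.
\begin{proof}
A break remains a break in every subset in which it is not an end. Hence a break of the diagram is either the common point of the two parts or a break of one part. It therefore lies in $\cV$ and is a break of $\cV$.

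Conversely, let $v\in\cV$ be an inner point that is not a break of the diagram. It lies strictly between the boundaries $u,u'$ of a group of the whole set, with some value $z$. We have just seen that $u,u'\in\cV$. Since $v$ is on or above the hull, $\slope(u,v)$ is at least the slope of the hull edge leaving $u$, and $\slope(v,u')$ is at most the slope of the hull edge entering $u'$. Both edges round to $z$. Thus $\pi(\slope(u,v))\ge z\ge\pi(\slope(v,u'))$, and $v$ is not a break of $\cV$.
\end{proof}
\end{lemma}

\subsection{Pooling at the Junction}

For the groups of the two nonempty parts, define
\begin{align*}
\Phi(\lambda)=\sum_{i\text{ left}}\tilde\alpha_i(\tilde y_i-\lambda)_+,&&
\Psi(\lambda)=\sum_{i\text{ right}}\tilde\alpha_i(\lambda-\tilde y_i)_+,&&
\lambda^*=\min\{\lambda:\Phi(\lambda)\le\Psi(\lambda)\}.
\end{align*}
Both functions are continuous, $\Phi$ is nonincreasing and $\Psi$ is nondecreasing. The minimum exists, it satisfies $\Phi(\lambda^*)=\Psi(\lambda^*)$, and it is at most the mean of the last left group.

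\begin{lemma}\label{lem:pool}
Pool the left groups with $\tilde y_i\ge\lambda^*$ and the right groups with $\tilde y_i<\lambda^*$. Then add to the pool each of its at most two neighbors whose value is $\pi(\lambda^*)$. The result is the group list of the union.
\begin{proof}
The first pool contains the last left group. Along the pool, the terms $\tilde\alpha_i(\tilde y_i-\lambda^*)$ are first nonnegative and then negative, and their sum is zero. So the pool has mean $\lambda^*$, and its inner boundaries lie on or above its chord. The remaining left means are below $\lambda^*$ and the remaining right means are at least $\lambda^*$. The chain obtained by pooling is therefore the lower hull of $\cV$. The rounded slope changes at every joint of this chain, except possibly at the two ends of the pool. The second step tests those two joints, and Lemma \ref{lem:break} completes the proof.
\end{proof}
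\end{lemma}

\section{An $O(\log N\log K)$ Time Sequential Algorithm}\label{sec:alg}

We store a group list as an AVL tree with one record per group. A record holds the smallest score of its group, its weight, its mean and its value $z_i$. It also holds the sums of $\tilde\alpha_i$, $\tilde\alpha_i\tilde y_i$ and $\tilde\alpha_i(z_i^2-2z_i\tilde y_i)$ over its subtree. Records are never modified. Splits and joins copy the records that they would change, so they take logarithmic time and leave their inputs intact.

The distinct scores are the leaves of an outer AVL tree. Each outer node points to the group list of the samples below it. We process an insertion or deletion of a sample $(x,y,\alpha)$ as follows.
\begin{enumerate}
\item Update the count, the weight and the weighted target sum of the leaf of $x$. Create or remove the leaf if necessary, and rebalance the outer tree.
\item Discard the lists of the nodes whose subtrees have changed.
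\item Rebuild these lists from the bottom up. A leaf has one group. At an inner node, locate the pool of Lemma \ref{lem:pool} in the lists of the children. Split off the unaffected prefix of the left list and suffix of the right list, and join them with one new record between them.
\end{enumerate}

\subsection{Complexity Analysis}

As in \cite{gg}, let $K\ge2$ bound the number of groups in the stored lists. No list has more than $\min\{|\Q|,N\}$ groups.

\begin{lemma}\label{lem:merge}
The list of an inner node can be built in $O(\log K)$ time with $O(1)$ calls to $\pi$.
\begin{proof}
We search both lists for the unknown $\lambda^*$ simultaneously. Let $u$ and $v$ be the means at the current left and right records. Subtree sums accumulated during the descents give $\Phi(u)$ and $\Psi(v)$ in constant time. By monotonicity,
\begin{align*}
\Phi(u)\le\Psi(v)\ \Rightarrow\ \max\{u,v\}\ge\lambda^*,&&
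\Phi(u)>\Psi(v)\ \Rightarrow\ \min\{u,v\}<\lambda^*.
\end{align*}
In either case one descent advances.

When one descent ends, we know the pooled groups on its side. We replace the function of that side by the sum of their terms without positive parts. The modified difference $\Phi-\Psi$ is still nonincreasing and vanishes at $\lambda^*$. It is positive for $\lambda<\lambda^*$, since the term of the last left group is strictly decreasing there. Its sign therefore guides the other descent in constant time per step.

The sums over the pool, the two neighbor tests, the splits and the join take $O(\log K)$ further time.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
The algorithm maintains an optimal mapping in $O(N)$ space and $O(\log N\log K)$ worst-case time per insertion or deletion. It evaluates the mapping in $O(\log K)$ time, reports the optimal loss in $O(1)$ time, and lists the groups in time linear in their number.
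\begin{proof}
The lists are correct by Lemma \ref{lem:pool}, and the root list is optimal by Proposition \ref{prop:round}. An update changes $O(\log N)$ outer nodes, so Lemma \ref{lem:merge} gives the update time. An evaluation is a search by score in the root list. The loss is the third sum of that list plus the running total of $\alpha_ny_n^2$.

For the space, let each outer node own the records created while its list was built. Only its own list and those of its ancestors can use them. When its list is discarded, so are theirs, and the records can be freed. A node of height $h$ has at most $2^h$ groups and hence owns $O(h+1)$ records. The heights in an AVL tree sum to $O(N)$.
\end{proof}
\end{theorem}

\begin{remark}
If $\Q$ is given as a sorted array of $K$ values, we can compute $\pi$ by binary search without changing these bounds.
\end{remark}

\section{Hard Sample Sequences}\label{sec:hard}

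We now work in the cell-probe model. The memory consists of $w$-bit cells with $w$-bit addresses, and only accesses to cells are charged. Consider a deterministic calibrator that makes at most $t_u$ accesses per insertion and $t_q$ per evaluation on sequences of at most $N$ insertions. We assume $w,t_q\le\log^{O(1)}N$. We may assume the same of $t_u$, since otherwise our bounds hold trivially.

Let $P=\log^{\Theta(1)}N$ be a power of two that is at least $t_u$, $t_q$, $w$ and $\log N$. Throughout, $N$ is sufficiently large. Set
\begin{align*}
g=P^2,&&B=P^4,&&\mu=P^{-4},&&\beta=P^{34},&&\Gamma=2B^2.
\end{align*}
Let $2P\beta\le K\le N$. Let $E$ be the largest integer with $2P\beta^E\le\min\{K,N^{1/4}\}$, so that $E=\Theta(\log K/\log\log N)$, and put $S=\beta^E$. Let $R$ be the largest power of two not exceeding $\sqrt N$. We will later choose an integer $d\ge1$ with $m=B^d\le N^{1/8}$. Note that $d,E\le P$.

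The \emph{thresholds} are
\begin{align*}
\theta_{h,s}=-\Gamma^h(S+s),&&1\le h\le d,\quad 0\le s<S.
\end{align*}
Any two differ by at least $\Gamma$. We take $\Q=\{\theta_{h,s}\pm1\}$, which has $2dS\le K$ elements. Everything below also holds for $\Q=\Re$.

Our aim is to make $O(m)$ operations inspect $md$ scattered points of the diagram, each of which depends on $E$ separate periods of the past.

\subsection{Moving the Diagram}

A sample inserted at the $j$th existing score translates the points $j,j+1,\ldots$ by $(\alpha,\alpha y)$. With $y=0$, it moves a suffix to the right. With a tiny fixed weight, it moves a suffix vertically by any amount, up to a tiny horizontal error. At most two such insertions move an interval vertically.

All thresholds and translations below have magnitude $N^{O(1)}$. We can thus choose the tiny weight to be $N^{-O(1)}$ so that the accumulated errors change each quantity $Y_j-\theta_{h,s}X_j$ by less than $1/(2B)$. Our comparisons of these quantities have margins of at least $1/B$, so we ignore the errors. All inputs are rationals with $O(\log N)$ bits.

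\subsection{Pieces and Marks}

A \emph{piece} is a chain of $dS$ points at unit horizontal spacing, with one point for each threshold, in increasing order of the thresholds. The slope between consecutive points is the average of their thresholds. Within a piece, the point of $\theta$ therefore minimizes $Y-\theta X$ with a margin of at least $\Gamma/2$.

There are $m$ \emph{sites} $a\in\{0,\ldots,B-1\}^d$, placed from left to right in the lexicographic order of $(a_1,\ldots,a_d)$. Each site consists of $R$ consecutive pieces, all starting at height zero. Whenever $g$ divides $a_h$, we lower all points of site $a$ that have a threshold $\theta_{h,\cdot}$ by $a_h/B$. This initial diagram is created by $mRdS$ samples of unit weight.

Next come the \emph{epochs} $i=E,E-1,\ldots,1$, in this order. Epoch $i$ has a \emph{slot} $(a,r,h,\sigma)$ for every site $a$, piece $r$, digit $h$ and $0\le\sigma<\beta^i$. The slot is the interval of points of that piece with thresholds $\theta_{h,s}$ such that $\lfloor s/\beta^{E-i}\rfloor=\sigma$. Every slot is \emph{marked} independently with probability $\mu$. The epoch lowers each slot by one if it is marked and $g\nmid a_h$, and by zero otherwise. The inserted scores and weights do not depend on the marks.

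\subsection{Trials}

After the epochs we run a \emph{trial}. It chooses a piece $r_a$ for every site and an index $s_h\in\{0,\ldots,S-1\}$ for every digit, all uniformly and independently. Write $\theta_h=\theta_{h,s_h}$ and $p_k=2RdS\,B^{d-k}$. Let $\Lambda=N^{O(1)}$ be large enough to dominate all other terms of every $Y_j-\theta_hX_j$.
\begin{enumerate}
\item Move suffixes to the right so that the chosen piece of each site $a$ starts at abscissa $p_d+\sum_kp_ka_k$. One insertion at the start of each chosen piece suffices, because the gaps are initially less than $p_d$.
\item Visit the sites $b$ in the lexicographic order of $(b_d,\ldots,b_1)$, and perform Steps 3 and 4 for each.
\item Move the chosen piece of $b$ vertically by $\sum_k\theta_kp_kb_k-\Lambda$.
\item If all $b_k\ge g$, lower by $\Lambda$ the suffix starting at the site $b'=(b_1-g,\ldots,b_d-g)$. Perform the test $(b,h)$ for each $h$ with $g\mid b_h$. Then raise the suffix again.
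\end{enumerate}
To define the test $(b,h)$, let $v_j$, for $0\le j\le g$, be the point of $\theta_h$ in the chosen piece of the site
\begin{align}
(b'_1,\ldots,b'_{h-1},\,b'_h+j,\,b_{h+1},\ldots,b_d).\label{eq:sites}
\end{align}
The test evaluates the mapping at the score of $v_g$. It \emph{passes} if the value is less than $\theta_h$.

A trial has at most $5m$ insertions and $md/g$ evaluations. It thus makes at most
\begin{align}
L=m(5t_u+1)\le6Pm\label{eq:L}
\end{align}
accesses. The whole sequence has $O(mRdS)=o(N)$ insertions.

\begin{lemma}\label{lem:test}
A test passes if and only if none of $v_1,\ldots,v_{g-1}$ lies in a marked slot of any epoch.
\begin{proof}
We find the minimizers of $Y-\theta_hX$. They are among the points lowered by $\Lambda$ twice. These are the chosen pieces of the sites $a$ that have been visited and are not to the left of $b'$. For a point $v$ of such a piece,
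\begin{align*}
Y-\theta_hX=\text{const}+\sum_k\xi_ka_k+\psi(v)-\operatorname{drop}(v),&&\xi_k=(\theta_k-\theta_h)p_k.
\end{align*}
Here $\psi(v)=0$ at the point of $\theta_h$ and $\psi(v)\ge\Gamma/2$ elsewhere. The term $\operatorname{drop}(v)\in[0,E]$ is the lowering applied before the trial.

We have $\xi_h=0$, $\xi_k\ge\Gamma$ for $k<h$, and $\xi_k\le-\Gamma$ for $k>h$. Since $|\theta_k|\ge B^2|\theta_{k-1}|$, we also have $\xi_k\ge B\xi_{k+1}$ for $k<h$ and $|\xi_k|\ge B|\xi_{k-1}|$ for $k>h$. Hence $\sum_{k<h}\xi_ka_k$ grows by at least $\Gamma$ with each lexicographic step of $(a_1,\ldots,a_{h-1})$. Likewise, $\sum_{k>h}\xi_ka_k$ falls by at least $\Gamma$ with each lexicographic step of $(a_d,\ldots,a_{h+1})$.

For the sites in question, the first tuple is at least that of $b'$ and the second is at most that of $b$. Both equalities hold exactly at the sites \eqref{eq:sites}. As $\Gamma/2>E+1$, the minimizers are the points among $v_0,\ldots,v_g$ with the largest drop.

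The drops of $v_0$ and $v_g$ are $(b_h-g)/B$ and $b_h/B\in(0,1)$. The drop of any other $v_j$ is the number of marked slots containing it. If there are no such slots, $v_g$ is the unique minimizer, so $\hat y<\theta_h$ at its score. Otherwise all minimizers are strictly to its left, so $\hat y>\theta_h$ there. By Proposition \ref{prop:round}, every optimal value lies on the same side of $\theta_h$ as $\hat y$.
\end{proof}
\end{lemma}

Fix an epoch. For each pair $(a,h)$, a trial \emph{touches} the slot that contains the point of $\theta_h$ in the chosen piece of $a$. It \emph{clears} the slot if this point is one of $v_1,\ldots,v_{g-1}$ in a passed test. Cleared slots are unmarked.

\begin{lemma}\label{lem:clear}
In every epoch, a trial clears $(1-o(1))md$ slots in expectation.
\begin{proof}
By \eqref{eq:sites}, the pair $(a,h)$ occurs as an inner point of a test whenever $g\nmid a_h$ and all digits of $a$ lie in $[g,B-g)$. This excludes a fraction of at most $1/g+2gd/B=o(1)$ of the pairs. Each test fails with probability at most $gE\mu=o(1)$.
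\end{proof}
\end{lemma}

\section{Lower Bounds for Sequential Calibration}\label{sec:lower}

We will find disjoint sets of cells $\cG_i$, one per epoch, such that a trial must read $\Omega(md)$ cells from many of them. We write $H$ for entropy, $I$ for mutual information and $h_2$ for the binary entropy function.

Fix an epoch $i$. Let $U$ be its marks and $M=mRd\beta^i$ its number of slots. The \emph{old content} of a cell is its content just before this epoch; \emph{content} alone refers to the memory after all epochs. Let $\cW$ be the set of cells in which the two differ. The epoch sizes decrease geometrically, so $|\cW|\le4PM$.

We regard a trial as a procedure that adaptively reads at most $L$ cells of this memory and keeps its own writes privately. For a parameter $\rho$, a \emph{batch} $Z$ consists of the random choices of $\kappa=\rho R\beta^i$ independent trials, all run on the same memory. It touches $\kappa md=\rho M$ slots, counting repetitions, and makes at most $\bar L=\kappa L\le6P\rho M$ reads.

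\begin{definition}
A context is a finite random variable $A_0$ that determines the marks of the other epochs, such that $(U,A_0)$ is independent of $Z$. A summary is a function $A$ of $(U,A_0,Z)$ such that $(A_0,A,Z)$ determines the outcomes of all tests in the batch.
\end{definition}

We will use the following encoding bound. Let $\cS$ be a random subset of a universe that is determined by $(U,A_0)$ and has expected size at most $u$. For $0<\zeta\le1$ we have $h_2(q)\le q\log(e/q)\le q\log(1/\zeta)+2\zeta$. Summing over the universe gives
\begin{align}
H(\cS\mid U,A_0)\le\Ex|\cS|\log(1/\zeta)+2\zeta u.\label{eq:subset}
\end{align}

\subsection{The Information in a Summary}

A short summary that leaves $U$ and $Z$ nearly independent must say a great deal about $Z$.

\begin{lemma}\label{lem:sum}
Let $\rho\le\delta\le1/P$ be inverse powers of two with $\rho\beta^i\ge1$ and $\rho R\delta^d\ge d$. If a context and a summary satisfy
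\begin{align}
I(U;A_0)+\frac{H(A\mid A_0)}{\delta}+\frac{I(U;Z\mid A_0,A)}{\rho}\le\frac{\mu M}{10},\label{eq:budget}
\end{align}
then $H(A\mid U,A_0)=\Omega(\rho M\log(1/\delta))$.
\begin{proof}
Let $\cC$ be the set of slots cleared by the batch, so $|\cC|\le\rho M$. The expected number of coinciding pairs of touches is at most $\rho^2M$. Lemma \ref{lem:clear} thus gives $\Ex|\cC|=(1-o(1))\rho M$. Define
\begin{align*}
\cT=\{x:\Pr[x\in\cC\mid U,A_0,A]>\rho/\delta\},
\end{align*}
so that $|\cT|\le\delta M$.

\emph{Step 1: half of the cleared slots lie in $\cT$.} Given $(U,A_0)$, draw $1/\delta$ independent copies of $A$. For each copy, draw $\delta/\rho$ independent batches from the law of $Z$ given $(U,A_0,A)$. Mutual information is subadditive over conditionally independent copies. So $A_0$ and all the copies together carry at most the left side of \eqref{eq:budget} in information about $U$. They determine the union $\cC^*$ of their cleared sets, and this union is unmarked. A fixed set of $k$ slots is unmarked with prior probability $(1-\mu)^k$, so the information is at least $\mu\Ex|\cC^*|$. Therefore $\Ex|\cC^*|\le M/10$.

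We use $1-(1-q)^k\ge kq/2$, valid for $kq\le1$, twice. Given $(U,A_0)$, the batches of one copy of $A$ clear a slot $x$ with probability at least
\begin{align*}
q_x=\frac{\delta}{2\rho}\Pr[x\in\cC\setminus\cT\mid U,A_0].
\end{align*}
A batch touches $x$ with probability at most $\rho$, so $q_x\le\delta$. Hence $x\in\cC^*$ with probability at least $q_x/(2\delta)$. Summing over $x$ gives $\Ex|\cC\setminus\cT|\le4\rho\Ex|\cC^*|\le0.4\rho M$. Consequently
\begin{align}
\Ex|\cC\cap\cT|\ge\kappa md/2.\label{eq:half}
\end{align}

\emph{Step 2: many choices of pieces are aligned with $\cT$.} Call a piece \emph{dense} if $\cT$ contains more than a $\sqrt\delta$ fraction of its slots. At most $\sqrt\delta\,mR$ pieces are dense. The batch makes $\kappa m$ choices of pieces. The number of times a given piece is chosen is binomial with mean $\kappa/R\ge1$, and has second moment at most $2(\kappa/R)^2$. By the Cauchy--Schwarz inequality, the expected number of choices of dense pieces is at most $\sqrt2\,\delta^{1/4}\kappa m=o(\kappa m)$.

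Call a choice \emph{aligned} if its piece is not dense and at least $d/4$ of the $d$ slots that the trial touches there lie in $\cT$. Let $\chi$ count the aligned choices. A choice that is neither dense nor aligned contributes at most $d/4$ to $|\cC\cap\cT|$, and any other contributes at most $d$. So \eqref{eq:half} gives $\Ex\chi\ge\kappa m/5$.

\emph{Step 3: alignment is unlikely for a fixed $\cT$.} A sum of independent indicators with mean at most $u$ reaches $k$ with probability at most $(eu/k)^k$. Put $\phi=(4e\sqrt\delta)^{d/4}\ge\delta^d$. Fix a set of pairs $(h,\sigma)$ of density at most $\sqrt\delta$. The indices $s_1,\ldots,s_d$ of a trial select at least $d/4$ of its pairs with probability at most $\phi$. The probability that at least $2e\phi\kappa$ trials do so is at most $2^{-2e\phi\kappa}$. There are at most $2^{d\beta^i}$ such sets, and $\phi\kappa\ge d\beta^i$. Thus, with probability $1-o(1)$, the indices of the batch are such that this happens for no set.

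Condition on such indices and on $(U,A_0)$. The choices of pieces remain uniform and independent. For a fixed set in place of $\cT$, the count $\chi$ is a sum of independent indicators with mean at most $2e\phi\kappa m$. Its moment satisfies $\Ex\phi^{-\chi}\le e^{2e\kappa m}\le2^{8\kappa m}$.

Now apply the variational inequality $\mathrm{KL}(p\|p')\ge\Ex_pf-\log\Ex_{p'}2^f$. Take $p$ to be the joint law of $\cT$ and the choices of pieces, $p'$ the product of their marginals, and $f=\chi\log(1/\phi)$. The divergence is at most the conditional entropy of $A$. Averaging over the conditioning yields
\begin{align*}
H(A\mid U,A_0)\ge(1/5-o(1))\kappa m\log(1/\phi)-8\kappa m=\Omega(\kappa md\log(1/\delta)).
\end{align*}
\end{proof}
\end{lemma}

\subsection{Calibrators with Oblivious Writes}

\begin{definition}
A calibrator is write-oblivious if each insertion writes only within a set of $\log^{O(1)}N$ cells that is determined by the scores and weights inserted so far. Its reads are unrestricted.
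\end{definition}

This is related to the non-adaptive updates of \cite{bl}, but it constrains only the writes. A purely functional structure with polylogarithmic update time is write-oblivious: we give each insertion a fresh block of memory, and keep a counter and the root pointer in fixed cells. In particular, the algorithm of Section \ref{sec:alg} becomes write-oblivious, with the same time bounds, if it also copies the outer path and does not reuse memory.

\begin{theorem}\label{thm:obl}
Let $w,t_q\le\log^{O(1)}N$ and $\log^{c}N\le K\le N$ for a sufficiently large constant $c$. There is a set $\Q$ of at most $K$ levels for which every deterministic write-oblivious calibrator has
\begin{align*}
t_u=\Omega\left(\frac{\log N\log K}{(\log\log N)^2}\right).
\end{align*}
For $\Q=\Re$ the bound holds with $K=N$.
\begin{proof}
Let $P$ also bound the sizes of the write sets. Take the largest $d$ with $B^d\le N^{1/8}$, so $d=\Theta(\log N/\log\log N)$. Set $\delta=1/P$ and $\rho=P^{-8}$. These values meet the numerical conditions of Lemma \ref{lem:sum} in every epoch.

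The write sets of the epochs do not depend on the marks. Let $\cF$ be their union over the epochs after epoch $i$, and let $\cG_i$ be their union over epoch $i$, minus $\cF$. The sets $\cG_i$ are disjoint, $|\cG_i|\le2PM$ and $|\cF|\le4PM/\beta$. Let $A_0$ consist of the other marks and the contents of $\cF$. Then $I(U;A_0)\le w|\cF|=o(\mu M)$.

Let $A$ be the unordered set of cells of $\cG_i$ read by the batch, with their contents. Cells outside $\cG_i\cup\cF$ have their old contents, so $A$ is a summary. Also $H(A)/\delta\le3w\bar L/\delta=o(\mu M)$.

Given $A_0$, the summary takes a particular value exactly when two conditions hold. First, the listed cells have the listed contents. Second, the batch, simulated from the list and $A_0$, reads precisely the listed cells of $\cG_i$. The first condition involves only $U$ and the second only $Z$. Hence $I(U;Z\mid A_0,A)=0$, and \eqref{eq:budget} holds.

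Let $\tau_imd$ be the expected number of cells of $\cG_i$ read by one trial. With $\zeta=\rho/P$, \eqref{eq:subset} gives $H(A\mid U,A_0)\le\rho M(9\tau_i\log P+4)$. Lemma \ref{lem:sum} then forces $\tau_i=\Omega(1)$. Since $\sum_i\tau_imd\le L$, \eqref{eq:L} gives $t_u=\Omega(dE)$.
\end{proof}
\end{theorem}

\subsection{Unrestricted Calibrators}

In general, finding that a cell was \emph{not} changed can reveal something about $U$, and the independence used above fails. We handle this in two stages. We first charge to the epoch the cells that are cheaply predicted to change. We then add enough information to the summary to make almost all remaining changes predictable. Put $\eta=P^{-25}$.

\begin{lemma}\label{lem:reg}
There are disjoint random sets of cells $\cG_1,\ldots,\cG_E$, and a context for each epoch, with the following properties. The context $A_0$ of epoch $i$ determines two sets of cells $\cF,\cH$ and the contents of $\cF$, and
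\begin{align*}
\cG_i=(\cH\cup\cW)\setminus\cF,&&\Ex|\cG_i|\le P^{27}M,&&I(U;A_0)=o(\mu M).
\end{align*}
For every finite random variable $V$, every set of cells $\cN$ that is determined by $(A_0,V)$ and disjoint from $\cH$ satisfies
\begin{align}
\Ex|\cN\cap\cW|\le\frac\eta2\Ex|\cN|+P^6H(V\mid A_0)+1.\label{eq:reg}
\end{align}
\begin{proof}
We treat $i=1,2,\ldots,E$ in turn. Let $\cF=\cG_1\cup\cdots\cup\cG_{i-1}$, so $\Ex|\cF|\le2P^{27}M/\beta$. Let $A_-$ consist of the other marks, $\cF$ and the contents of $\cF$. Then $I(U;A_-)\le3w\Ex|\cF|+1=o(\mu M)$.

Consider all finite random variables $A_0$, jointly distributed with $(U,A_-)$, that determine $A_-$ and a set of cells $\cH$. Give each the score
\begin{align*}
\Ex|\cH\cap\cW|-\frac\eta2\Ex|\cH|-P^6I(U;A_0\mid A_-).
\end{align*}
The choice $A_0=A_-$, $\cH=\emptyset$ scores zero, and no score exceeds $4PM$. Take a choice whose score is nonnegative and within one of the supremum. Generate it from $(U,A_-)$ with fresh randomness, independent of the trials.

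The nonnegative score gives $\Ex|\cH|\le8P^{26}M$ and $I(U;A_0\mid A_-)\le4P^{-5}M$, which prove the stated bounds. The variable $(A_0,V)$ with the set $\cH\cup\cN$ is another choice. Its score is larger by at most one, which gives \eqref{eq:reg}.
\end{proof}
\end{lemma}

The repeated halving in the next proof is inspired by the iteration behind the improved sunflower bounds \cite{alwz}.

\begin{lemma}\label{lem:sim}
Take the context of Lemma \ref{lem:reg}. Let $\cS$ be the set of pairs $(\ell,c)$ such that $c\in\cG_i$ is the $\ell$th cell read by some trial of the batch. There is a summary $A$, determined by $(U,A_0,\cS)$, with
\begin{align*}
H(A\mid A_0)\le P^{O(\log P)}\rho M,&&I(U;Z\mid A_0,A)=o(\mu\rho M).
\end{align*}
\begin{proof}
Run the trials in lockstep. In round $\ell$, list the distinct requested cells by increasing address. This gives a sequence of at most $\bar L$ \emph{requests} $(\ell,c)$. Let $e_1,\ldots,e_{\bar L}$ be the subsequence of those in $\cS$, padded with blanks. It is determined by $\cS$. Every other request concerns a cell of $\cF$ or a cell with its old content, so $A_0$ answers it.

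We define \emph{views} $V^j_t$ for $j\ge0$ and $0\le t\le\bar L$. The view $V^0_t$ consists of $A_0$, of $e_1,\ldots,e_t$ and of the contents of their cells. Given the views of level $j$, let
\begin{align*}
\cN^j_t=\{c\notin\cH:\Pr[c\in\cW\mid V^j_{t'}]>\eta\text{ for some }t'\le t\}.
\end{align*}
The view $V^{j+1}_t$ consists of $V^j_t$ and the contents of $\cN^j_t$. By induction, $V^j_t$ is a function of $(U,A_0,e_1,\ldots,e_t)$, and it determines $V^j_{t-1}$ and $e_t$. We omit the subscript when $t=\bar L$. Every $V^j$ is a summary. We take $A=V^J$ with $J=6\log P$.

\emph{Step 1: the views are short.} The first time at which the conditional probability of $c\in\cW$ exceeds $\eta$ is a stopping time. Hence $\Pr[c\in\cN^j\cap\cW]\ge\eta\Pr[c\in\cN^j]$ for every cell $c$. Together with \eqref{eq:reg}, this gives $\frac\eta2\Ex|\cN^j|\le P^6H(V^j\mid A_0)+1$. Therefore
\begin{align*}
H(V^{j+1}\mid A_0)\le H(V^j\mid A_0)+w\Ex|\cN^j|\le P^{33}\left(H(V^j\mid A_0)+1\right).
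\end{align*}
Since $H(V^0\mid A_0)=O(P\bar L)$, the first claim follows.

\emph{Step 2: the dependence comes from surprises.} Call a nonblank $e_t$ a \emph{$j$-surprise} if its cell lies outside $\cH\cup\cN^0_{t-1}\cup\cdots\cup\cN^{j-1}_{t-1}$. Such a cell belongs to $\cW$. Let $\nu_j\bar L$ be the expected number of $j$-surprises, so $1\ge\nu_0\ge\nu_1\ge\cdots$.

Fix $j$ and write $V_t=V^j_t$. Let $\cM$ be the set of positions of the $j$-surprises in the full request sequence. Then $H(\cM)\le\bar Lh_2(\nu_j)$.

The triple $(Z,V_{t-1},\cM)$ determines $e_t$. Indeed, we can replay the batch through $e_{t-1}$ and continue up to the next request in $\cS$. We recognize it as follows. Its cell is outside $\cF$, and either the cell is in $\cH$, or it is in some $\cN^{j'}_{t-1}$ with $j'<j$ and its known content has changed, or the position of the request is in $\cM$. By the chain rule,
\begin{align*}
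\sum_tH(e_t\mid Z,V_{t-1})\le\sum_tI(\cM;V_t\mid Z,V_{t-1})\le H(\cM).
\end{align*}
Since $V_t$ is a function of $(U,V_{t-1},e_t)$, we also have
\begin{align*}
I(U;Z\mid V_t)\le I(U;Z\mid V_{t-1},e_t)\le I(U;Z\mid V_{t-1})+H(e_t\mid Z,V_{t-1})-I(U;e_t\mid V_{t-1}).
\end{align*}
We sum over $t$, starting from $I(U;Z\mid V_0)=0$, and obtain
\begin{align}
I(U;Z\mid V^j)+\sum_tI(U;e_t\mid V_{t-1})\le\bar Lh_2(\nu_j).\label{eq:dep}
\end{align}

\emph{Step 3: each level halves the surprises.} Let $q_t$ be the probability that $e_t$ is a $(j+1)$-surprise. This is the event that $e_t$ names a cell of $\cW$ outside $\cH\cup\cN^0_{t-1}\cup\cdots\cup\cN^j_{t-1}$. If $U$ and $e_t$ were drawn independently given $V_{t-1}$, the event would have probability at most $\eta$, by the definition of $\cN^j_{t-1}$. Data processing therefore gives
\begin{align*}
I(U;e_t\mid V_{t-1})\ge q_t\log(1/\eta)-h_2(q_t).
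\end{align*}
Inserting this in \eqref{eq:dep} and using the concavity of $h_2$, we get
\begin{align*}
\nu_{j+1}\log(1/\eta)\le h_2(\nu_j)+h_2(\nu_{j+1})\le2\nu_j\log(e/\nu_j).
\end{align*}
As $\eta=P^{-25}$, this implies $\nu_{j+1}\le\nu_j/2$ whenever $\nu_j\ge P^{-6}$. Thus $\nu_J\le P^{-6}$. Finally, \eqref{eq:dep} gives $I(U;Z\mid V^J)\le6P\rho Mh_2(P^{-6})=o(\mu\rho M)$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:gen}
Let $w,t_q\le\log^{O(1)}N$ and $c\sqrt{\log N\log\log N}\le\log K\le\log N$ for a sufficiently large constant $c$. There is a set $\Q$ of at most $K$ levels for which every deterministic calibrator has
\begin{align*}
t_u=\Omega\left(\frac{\sqrt{\log N}\,\log K}{(\log\log N)^{3/2}}\right).
\end{align*}
For $\Q=\Re$, we have $t_u=\Omega((\log N/\log\log N)^{3/2})$.
\begin{proof}
Set $d=\lfloor\frac18\sqrt{\log N/\log P}\rfloor$, $\delta=1/m$ and $\rho=1/m^2$. Then $\log m=\Theta(\sqrt{\log N\log\log N})$ and $m^{d+2}\le N^{1/8}$, so $\rho R\delta^d\ge d$. The assumption on $K$ gives $\beta^E\ge m^4$, so $\rho\beta^i\ge1$ for every $i\ge E/2$.

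For such an epoch, take the context of Lemma \ref{lem:reg} and the summary of Lemma \ref{lem:sim}. We have $H(A\mid A_0)/\delta\le P^{O(\log P)}M/m=o(\mu M)$. The other two terms of \eqref{eq:budget} are $o(\mu M)$ by those lemmas. Lemma \ref{lem:sum} thus gives $H(A\mid U,A_0)=\Omega(\rho M\log m)$.

Let $\tau_imd$ again be the expected number of cells of $\cG_i$ read by one trial. The set $\cS$ lies in $\{1,\ldots,L\}\times\cG_i$ and has expected size at most $\tau_i\rho M$. With $\zeta=\rho/(LP^{27})=m^{-O(1)}$, \eqref{eq:subset} gives
\begin{align*}
H(A\mid U,A_0)\le H(\cS\mid U,A_0)\le\rho M\left(O(\tau_i\log m)+2\right).
\end{align*}
Hence $\tau_i=\Omega(1)$ for all $i\ge E/2$. The sets $\cG_i$ are disjoint, so \eqref{eq:L} gives $t_u=\Omega(dE)$. For $\Q=\Re$, we use the same sequences with $K=N$.
\end{proof}
\end{theorem}

\begin{remark}
A gap of about $\sqrt{\log N}$ remains between Theorems \ref{thm:upper} and \ref{thm:gen}. It arises because $\cS$ records the round of each read, which costs $\Theta(\log m)$ bits and forces a smaller $d$. Our lower bounds use nonuniform levels and general weights and targets, and they do not cover amortized or randomized algorithms.
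\end{remark}

In summary, the dependence of sequential calibration on the number of levels can be made logarithmic. Among write-oblivious calibrators, the resulting product $\log N\log K$ is optimal up to a factor $O((\log\log N)^2)$ in the range of Theorem \ref{thm:obl}.

\end{document}
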